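# The upper tail of the spin glass susceptibility in the paramagnetic Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spin glass susceptibility $\chi$ of the Ising Sherrington–Kirkpatrick model with Gaussian couplings and no external field, at any fixed inverse temperature $0<\beta<1$. Akemann, Villamaina and Vivo proposed to compute its large deviations, at speed $N^2$, from a matrix model with a pole at $a=\beta+\beta^{-1}$. We determine the upper tail in the spin model itself. For every fixed $x$ above the typical value $(1-\beta^2)^{-1}$,
$$\log\mathbb P(\chi>x)=-NI(\beta)-\sqrt N\,J_\beta(x)+o(\sqrt N).$$
The first term is the cost of moving one eigenvalue to the pole and does not depend on $x$. The large deviation function $J_\beta$ appears at speed $\sqrt N$ and is given explicitly by a one-dimensional quartic integral. The linear statistic behind the matrix model overestimates this probability by a factor of at least $e^{c\sqrt N}$.

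## I. Introduction

In the paramagnetic phase of the Sherrington–Kirkpatrick (SK) model, the theory of Thouless, Anderson and Palmer (TAP) [2] identifies the spin correlation matrix with a resolvent of the couplings. Akemann, Villamaina and Vivo [1] used this to replace the spin glass susceptibility by the linear statistic $N^{-1}\sum_i(a-\lambda_i)^{-2}$. They studied the associated Coulomb fluid, aiming at a law $\exp[-N^2\psi(\chi;a)]$ on both sides of the typical value.

The purpose of this paper is to find what replaces that law on the right of the typical value. The correct answer has neither the speed of the Coulomb fluid nor the rate function of the linear statistic.

For typical samples, the partition function was analyzed in [3] and the resolvent formula was proved for all $\beta<1$ in [4,5]. For fluctuations at the critical point see [6,7]. Work on exponentially rare samples has mostly concerned the free energy and the ground state [8–11]. The closest result that we know is due to Pei [12]: the generalized TAP representation of the log-partition function holds, with error $o(N)$, outside a superexponentially rare event. The value of $\chi$ is decided by free energy differences of order one, so here we need an error $o(1)$ on samples of probability $e^{-cN}$.

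Several ingredients have precedents.

- The constant $I(\beta)$ is the known cost of an outlier in the Gaussian Orthogonal Ensemble (GOE) [13]. A single detached eigenvalue also governs the tail of the Wigner time delay [14].
- The quartic law is that of the critical Curie–Weiss model [15].
- Comparing the cube with the sphere by a random rotation goes back to Comets [16]; see also [6].
- Using many nearly orthogonal replicas to get uniform TAP bounds is an idea of Subag and of Chen, Panchenko and Subag [17]; see also [18].

Our main tool is a sharp log-determinant entropy inequality for slightly more than $\sqrt N$ replicas, in the spirit of the cruder general bound of [19].

The paper is organized as follows. Section II states the result. Section III collects random matrix tools. Section IV reduces the susceptibility to one mode, and Section V finds the law of this mode and completes the proof. Section VI concludes. Two computations are postponed to the Appendices.

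## II. Susceptibility of rare samples and main result

### A. General setting

Let $W$ be an $N\times N$ GOE matrix, with density proportional to $e^{-N\operatorname{Tr}W^2/4}$. For $z\in\mathbb R^N$ put
$$L(z)=\exp\Big(\frac\beta2z^TWz-\frac{\beta^2|z|^4}{4N}\Big),\quad\text{so that}\quad \mathbb EL(z)=1,\quad \mathbb EL(z)L(z')=e^{\beta^2(z\cdot z')^2/2N}.\tag{1}$$
The Gibbs measure on $\{\pm1\}^N$ is $G(\sigma)=2^{-N}L(\sigma)/Z$, where $Z=Z(W)$ normalizes it. We denote its averages by $\langle\cdot\rangle$. The diagonal of $W$ does not affect $G$. Define
$$M=\langle\sigma\sigma^T\rangle,\qquad \chi=\frac1N\operatorname{Tr}M^2,\qquad \chi_0=\frac1{1-\beta^2},\qquad a=\beta+\frac1\beta .$$
The susceptibility of [1] is $\beta^2\chi$, and $\chi_0$ is the typical value of $\chi$.

Let $\lambda$ be the largest eigenvalue of $W$ and $v$ a unit eigenvector for it, with a random sign. Put $\Pi=1-vv^T$ and $S=v\cdot\sigma$, and let $W_\perp$ be the restriction of $W$ to $v^\perp$.

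### B. An eigenvalue at the pole

Let $h(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. Relative to the paramagnet, the TAP functional is
$$\Phi(m)=\frac\beta2m^TWm-\sum_ih(m_i)-\frac{\beta^2}2|m|^2+\frac{\beta^2|m|^4}{4N},\qquad m\in[-1,1]^N.\tag2$$
The following heuristic explains the result. Suppose that $v$ is typical and that $\lambda$ equals
$$\lambda(r)=a+\frac{r\sqrt{1-\beta^2}}{\beta\sqrt N}.$$
At $m=(\chi_0N)^{1/4}Yv$ we then have $\Phi\approx rY^2/2-Y^4/4$. This mode should add $\chi_0\,\omega(r)^2$ to $\chi$, where
$$\omega(r)=\frac{\int Y^2e^{rY^2/2-Y^4/4}\,dY}{\int e^{rY^2/2-Y^4/4}\,dY}.$$
The function $\omega$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Most of the proof consists in excluding every cheaper mechanism.

### C. Main result

**Theorem 1.** *Fix $0<\beta<1$ and $x>\chi_0$. Let $r_x$ solve $\chi_0(1+\omega(r_x)^2)=x$. Then*
$$\log\mathbb P(\chi>x)=-NI(\beta)-\sqrt N\,J_\beta(x)+o(\sqrt N),$$
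*where*
$$I(\beta)=\frac{\beta^{-2}-\beta^2}4+\log\beta,\qquad J_\beta(x)=\frac{(1-\beta^2)^{3/2}}{2\beta^2}\,r_x .$$
*Conditionally on $\chi>x$, both $\chi-x$ and $\sqrt N(\lambda-\lambda(r_x))$ tend to zero in probability.*

**Corollary 2.** *Let $\chi^{\rm TAP}=\beta^{-2}N^{-1}\sum_i(a-\lambda_i)^{-2}$, where the $\lambda_i$ are the eigenvalues of a GOE or traceless GOE matrix. For fixed $0<\beta<1$ and $x>\chi_0$ there is $c>0$ such that, for large $N$,*
$$\mathbb P(\chi^{\rm TAP}>x)\ge e^{c\sqrt N}\,\mathbb P(\chi>x).$$
*In particular, neither tail has a positive rate at speed $N^2$.*

## III. Random matrix tools

We write $I=I(\beta)$ and $\kappa=\beta^{-2}-1$, and take $N$ large. Constants $c,C$ may depend on fixed parameters. An event is *negligible* if, for every $K$, its probability is eventually at most $e^{-NI-K\sqrt N}$. Distances between matrices are Frobenius distances. Numerical exponents are not optimized.

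Let $\pi_m$ be the product law on the cube with mean $m$. We use the standard relations
$$\log E_\pi e^F=\max_\nu\{E_\nu F-\mathrm{KL}(\nu|\pi)\},\qquad \mathrm{KL}(\nu|\pi_m)\ge\tfrac12|E_\nu\sigma-m|^2 .\tag3$$

A random vector $z$ is *$D$-sub-Gaussian with defect $\Psi$* if $\log Ee^{f\cdot z}\le\Psi+f^TDf/2$ for all $f$. Averaging over a Gaussian $f$ then gives, for every orthogonal projection $P$,
$$E\exp\frac{|Pz|^2}{4\|D\|}\le\exp\Big(\Psi+\frac{\operatorname{Tr}PD}{2\|D\|}\Big).\tag4$$

### A. Known facts

Let $\mathsf w(A)$ be the 1-Wasserstein distance from the spectral measure of $A$ to the semicircle law $\rho_{sc}$. It is an $O(N^{-1/2})$-Lipschitz function of $A$. We use the following results.

- **(F1)** Two sets of matrices at distance $d$ satisfy $\mathbb P(A)\mathbb P(A')\le e^{-Nd^2/8}$ [20].
- **(F2)** We have $\|W\|\le2+\varepsilon$ except with exponentially small probability, and $\mathbb E\,\mathsf w(W)\le N^{-0.9}$ [13,21].
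- **(F3)** Put $I_{\rm GOE}(t)=t^2/4-1/2-\int\log(t-t')\,d\rho_{sc}(t')$. The second eigenvalue exceeds $b>2$ with probability at most $e^{-2NI_{\rm GOE}(b)+o(N)}$ [22].
- **(F4)** For $\beta<1$, $\mathbb E\|M(1+\beta^2-\beta W)-1\|_F\le C$ [4]. We only use the consequence that $\|M-(1+\beta^2-\beta W)^{-1}\|_F>t$ has probability at most $C/t+e^{-cN}$. This consequence holds whether or not the diagonal of $W$ is kept.

One has $I_{\rm GOE}(a)=I$ and $I_{\rm GOE}'(a)=\kappa\beta/2$. Fix $b\in(2,a)$ with $2I_{\rm GOE}(b)>I$. Then $W_\perp\le b$ outside a negligible event.

The vector $v$ is uniform and independent of the spectrum. Given both, $W_\perp$ is uniformly rotated in $v^\perp$. Let $\mathbb P_0$ be the law under which $v$ is uniform and $W_\perp$ is the compression to $v^\perp$ of an independent GOE matrix $W_0$. By the GOE eigenvalue density, $(\lambda,v,W_\perp)$ has density
$$e^{N/2+O(\log N)}\,e^{-N\lambda^2/4}\det(\lambda-W_\perp)\,\mathbf 1\{W_\perp<\lambda\}$$
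with respect to $d\lambda\otimes\mathbb P_0$.

For $\lambda$ near $a$ and small fixed $c$, the log-determinant is at most $\operatorname{Tr}\log\max(\lambda-W_\perp,c)$, with equality if $W_\perp\le b$. This Lipschitz statistic has sub-Gaussian fluctuations of order one, and (F2) gives its mean up to $O(N^{0.1})$. Let $A$ be an event determined by $(v,W_\perp)$, and let $\mathcal J$ be an interval within $N^{-0.4}$ of $a$. By Cauchy–Schwarz,
$$\mathbb P(\lambda\in\mathcal J,\,A)\le\mathbb P_0(A)^{1/2}\int_{\mathcal J}e^{-NI-N\kappa\beta(t-a)/2+o(\sqrt N)}\,dt.\tag5$$
If $\mathbb P_0(A)\ge c$, an integral of the same form is also a lower bound.

### B. The determinant and typical samples

Fix a smooth nondecreasing map $t\mapsto\bar t$ that is the identity for $t\le b$ and equals a constant below $a$ for large $t$. For $0\le\theta\le\beta$ and symmetric $A$ of size $N$ or $N-1$, put
$$\Gamma_\theta(A)=\frac{\theta^2N}4-\frac12\operatorname{Tr}\log(1+\theta^2-\theta\bar A),\qquad\Gamma=\Gamma_\beta .$$
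The Hessian of $\Gamma$ is bounded, and $\nabla\Gamma(A)=\frac\beta2(1+\beta^2-\beta A)^{-1}$ when $A\le b$. Since $\int\log(1+\theta^2-\theta t)\,d\rho_{sc}=\theta^2/2$,
$$|\Gamma_\theta(A)-\Gamma_{\theta'}(A)|\le C|\theta-\theta'|\,(1+N\mathsf w(A)).\tag6$$

Suppose $A\le b$, $\mathsf w(A)=o(1)$, $\theta=\beta-o(1)$ and $R^2=N+o(\sqrt N)$. The mean over the sphere $|z|=R$ satisfies
$$E_{|z|=R}\exp\Big(\frac\theta2z^TAz-\frac{\theta^2|z|^4}{4N}\Big)\le(1+o(1))\,\chi_0^{-1/2}e^{\Gamma_\theta(A)},\tag7$$
with asymptotic equality if $\mathsf w(A)=o(N^{-1/2})$.

Indeed, let $P=(1+\theta^2-\theta A)^{-1}$ and let $g$ be a standard Gaussian vector. The left side is $e^{\Gamma_\theta(A)+o(1)}$ times the ratio of the densities of $g^TPg$ and $|g|^2$ at $R^2$. The local central limit theorem now gives (7), because $\operatorname{Tr}P=N+O(1+N\mathsf w(A))$ and $\operatorname{Tr}P^2=N(\chi_0+o(1))$.

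**Lemma 3.** *There is a set $T$ of probability at least $c$ on which $\|W\|\le(2+b)/2$, $\mathsf w(W)\le N^{-0.8}$, and*
$$\log Z\ge\Gamma-C,\qquad\|\nabla\log Z-\nabla\Gamma\|_F\le\log N,\qquad\langle e^{t\sigma\cdot\sigma'}\rangle\le Ne^{\chi_0t^2N/2}\ \text{ for }t=N^{-0.1}.$$
*Outside a negligible event, $W$ is within $\log N$ of $T$ and*
$$\|W\|\le2\log N,\quad\mathsf w(W)\le\frac{2\log N}{\sqrt N},\quad\operatorname{Tr}|W-\bar W|\le C\log^2N,\quad\log Z\ge\Gamma(W)-C\log^2N.\tag8$$

*Proof.* By (1), with $g$ a standard Gaussian variable,
$$\mathbb E\big[Z^2\langle e^{t\sigma\cdot\sigma'}\rangle\big]=E\cosh^N(t+\beta g/\sqrt N)\le\chi_0^{1/2}e^{\chi_0t^2N/2}.$$
Let $\hat Z$ be the mean of $Z$ given the spectrum. It is the left side of (7) with $\theta=\beta$ and $R^2=N$. The event $Z\ge\max(\hat Z/2,1/4)$ carries at least a quarter of $\mathbb EZ=1$. By Cauchy–Schwarz it has probability at least $c$.

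Now (7), (F2), (F4) and Markov's inequality give $T$, and (F1) gives the distance to $T$. The first three bounds in (8) follow from the Hoffman–Wielandt inequality. For the last, use the convexity of $\log Z$ and the bounded Hessian of $\Gamma$ at a nearby point of $T$. ∎

### C. Replica integrals at fixed spectrum

For a positive definite $n\times n$ matrix $Q$ put
$$\mathcal I(Q)=\tfrac12(\operatorname{Tr}Q-n-\log\det Q),\qquad d_j(Q)=\min\{f^TQf:\ f_j=1,\ f_k=0\text{ for }k>j\}.$$
Each $d_j$ is concave and $\det Q=\prod_jd_j$. For a Gram matrix, $d_j$ is the squared distance from the $j$th vector to the span of the earlier ones.

Let $\pi$ be a law on the cube, let $z(\sigma)$ take values in a subspace $\mathcal E$, and let $\mathcal A$ be a set of $n$-tuples of configurations, $n<N$. For a law $\nu$ on $\mathcal A$ write $Q(\nu)_{jk}=E_\nu\,z^j\cdot z^k/N$.

**Lemma 4.** *Suppose that $\mathrm{KL}(\nu|\pi^{\otimes n})\ge N\mathcal I(Q(\nu))-n\Delta$ for every law $\nu$ on $\mathcal A$. Let $B<1$ be a symmetric operator on $\mathcal E$, let $O$ be Haar orthogonal on $\mathcal E$, and put*
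$$\mathcal Z=E_OE_{\pi^{\otimes n}}\Big[\mathbf 1_{\mathcal A}\exp\Big(\tfrac12\sum_j(z^j)^TOBO^Tz^j\Big)\Big].$$

*(i) If $\mathcal E=\mathbb R^N$, then $\mathcal Z^{1/n}\le e^\Delta\det(1-B)^{-1/2}$.*

*(ii) Suppose $\dim\mathcal E=N-1$, $\|B\|\le C\log N$, and every $Q(\nu)$ satisfies $|Q_{jj}-1|\le N^{-0.64}$ and $\|Q-1\|\le N^{-0.049}$. Then $\mathcal Z^{1/n}\le e^{\Delta+o(1)}E_\gamma e^{z^TBz/2}$. Here $\gamma$ is the rotation invariant law on $\mathcal E$ with $|z|^2=N\pm N^{0.4}$, the two signs being equally likely.*

*Proof.* In case (i) let $\gamma$ be the standard Gaussian law. Fix vectors $z^j$ with Gram matrix $N\hat Q$. Their images under $O^T$ are distributed as the columns of $U(N\hat Q)^{1/2}$, where $U$ is a uniform orthonormal $n$-frame. So the exponent may be replaced by $\frac N2\operatorname{Tr}\hat QY$, where $Y=U^TBU$ is independent of the $z^j$. This holds under $\pi^{\otimes n}$ and under $\gamma^{\otimes n}$, so it suffices to compare the two averages at fixed $Y$.

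By (3), the logarithm of the first average is at most
$$n\Delta+N\sup_\nu\{\tfrac12\operatorname{Tr}Q(\nu)Y-\mathcal I(Q(\nu))\}.$$
We bound the second from below by choosing a trial law in (3) for each $Q=Q(\nu)$.

In case (i), take the columns of a matrix with independent $\mathcal N(0,Q)$ rows. The mean Gram matrix is $NQ$ and the relative entropy is $N\mathcal I(Q)$.

In case (ii), take the directions of the columns of such a matrix with $N-1$ rows. By data processing their relative entropy is at most $N\mathcal I(Q)$. Choose the radii independently, with signs biased so that $E|z^j|^2=NQ_{jj}$. This costs $o(n)$. The mean cosine between two Gaussian columns of correlation $\varrho$ is $\varrho(1+O(1/N))$. Hence $Ez^j\cdot z^k=NQ_{jk}+O(|Q_{jk}|)$ for $j\ne k$. The resulting error is at most $C\|Q-1\|_F\|Y\|_F=o(n)$. ∎

## IV. Reduction to a single mode

### A. The TAP landscape

**Lemma 5.** *We have*
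$$\mathbb E\,e^{N\kappa\beta(\lambda-a)/2}\le e^{-NI}.\tag9$$
*Moreover, there is $\delta>0$ such that, outside a negligible event, every $m\in[-1,1]^N$ satisfies*
$$\Phi(m)\le-\delta|\Pi m|^2-\delta(a-\lambda)_+(v\cdot m)^2-\delta|m|^4/N+CN^{0.2}.\tag{10}$$

*Proof.* For $0<q\le1$ let $\varphi_q$ be the maximum of $\Phi(m)/|m|^2$ on the shell $|m|^2=qN$. Put $k=\kappa/q$. On this shell compare the Gaussian fields
$$\tfrac\beta2m^TWm+\beta q\sqrt{N/2}\,g_0\qquad\text{and}\qquad\beta\sqrt q\,g\cdot m,$$
where $g_0$ and $g$ are independent standard Gaussians. The variances agree, and the first field has the larger covariances. By Slepian's inequality [23], its maximum after subtracting $\sum_ih(m_i)$ is stochastically smaller. The Legendre transform of $h$ is $\log\cosh$, so
$$\frac1N\log\mathbb Ee^{N(\kappa+q)\varphi_q}\le F(\beta^2q)-\frac{(1+k)\beta^2q}2-\frac{k(1+k)\beta^2q^2}4,$$
where $F(t)=\log E\cosh^{1+k}(\sqrt t\,g_0)$.

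Let $\tilde E$ refer to $X=\sqrt t\,g_0$ tilted by $\cosh^{1+k}X$, and put $R=\tilde E\tanh^2X$. Then $F'=(1+k)(1+kR)/2$. Integration by parts gives
$$R\le\tilde E[X\tanh X]=t(1+kR).$$
So $F'\le(1+k)/(2(1-kt))$ for $kt<1$. Integrating up to $t=\beta^2q$, where $kt=1-\beta^2$, we get
$$\mathbb Ee^{N(\kappa+q)\varphi_q}\le e^{-N(1+q/\kappa)I}.\tag{11}$$
As $q\downarrow0$ we have $\varphi_q\to\beta(\lambda-a)/2$, and Fatou's lemma gives (9).

For small $c_1>0$, (11) gives $\mathbb P(\varphi_q>-2c_1q)\le e^{-NI-cNq}$. Since $h(t)/t^2$ increases with $|t|$, the function $\varphi_q-\beta^2q/4$ is nonincreasing. A union bound over $q\in N^{-1}\mathbb Z$ therefore shows that, outside a negligible event,
$$\Phi(m)\le-c_1|m|^4/N\quad\text{whenever }|m|^2\ge N^{0.6}.$$

We may also assume $W_\perp\le b$ and, by (9), $\lambda\le a+N^{-0.4}$. Then $h(t)\ge t^2/2$ gives, for all $m$,
$$\Phi(m)\le-\tfrac\beta2(a-b)|\Pi m|^2-\tfrac\beta2(a-\lambda)_+(v\cdot m)^2+\frac{|m|^4}{2N}+N^{0.2}.$$
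This proves (10) for $|m|^2\le N^{0.6}$. For larger $m$, take a convex combination of the last two bounds. ∎

### B. A uniform TAP bound

For a law $\mu$ on the cube put $\mathcal F(\mu)=E_\mu\log L(\sigma)-\mathrm{KL}(\mu|\pi_0)$.

**Proposition 6.** *Fix $\delta,\varepsilon>0$. Outside a negligible event the following holds for all laws $\mu$. If $\mu$ has mean $m$, and $\sigma-m$ is $(\delta^{-1}+N^{0.3}vv^T)$-sub-Gaussian with no defect, then*
$$\mathcal F(\mu)\le\Gamma(W)+\Phi(m)+\varepsilon|m|^4/N+N^{0.4}.$$

*Proof.* Let $\Sigma$ be the covariance of $\mu$ and $q=|m|^2/N$. Direct substitution gives
$$\mathcal F(\mu)-\Phi(m)=\tfrac\beta2\operatorname{Tr}W\Sigma-\mathrm{KL}(\mu|\pi_m)-\tfrac{\beta^2}4N(1-q)^2.\tag{12}$$
Assume (8). If $1-q\le N^{-0.1}$, the right side is at most $o(N)$ and $\Gamma(W)=o(N)$, so the claim holds. Otherwise we replace $W$ by $\bar W$ in (12), at a cost $CN^{0.3}\log^2N$.

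Round $m$ towards zero to a point $p\in(N^{-2}\mathbb Z)^N\cap(-1,1)^N$. There are at most $(2N^2)^N$ such points, and $\mathrm{KL}(\pi_m|\pi_p)\le1$. Put
$$s=1-|p|^2/N,\quad\theta=\beta s,\quad z=\frac{\sigma-p}{\sqrt s},\quad B=\theta\bar W-\theta^2,\quad n=\lceil N^{2/3}\rceil,\quad\tau=\frac{Kn}{Ns}.$$
Let $\mathcal A$ consist of the tuples whose Gram matrix $NQ$ satisfies $d_j\ge1-\tau$ and $Q_{jj}\le1+\tau$ for all $j$. These constraints are convex, so they also hold for $Q(\nu)$.

By the chain rule and (3),
$$\mathrm{KL}(\nu|\pi_p^{\otimes n})\ge\frac s2\sum_jE_\nu\big|E_\nu[z^j\mid z^1,\dots,z^{j-1}]\big|^2\ge\frac{sN}2\sum_j(Q_{jj}-d_j).$$
The second step holds because a conditional mean explains at least as much as the best linear predictor. On the other hand,
$$2\mathcal I(Q)=\sum_j(Q_{jj}-d_j)+\sum_j(d_j-1-\log d_j).$$
So Lemma 4(i) applies with $\Delta=N(q\tau+\tau^2)\le\frac\varepsilon4Nq^2+CN^{1/3}$.

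Condition on the spectrum and use Markov's inequality. Except with probability $e^{-N\log N}$, every $p$ satisfies
$$\frac1n\log E_{\pi_p^{\otimes n}}\big[\mathbf 1_{\mathcal A}e^{\sum_j(z^j)^TBz^j/2}\big]\le\Gamma_\theta(W)-\frac{\theta^2N}4+\Delta+\frac{4N\log N}n.\tag{13}$$

Now sample the replicas independently from $\mu$. Apply (4) to the span of the earlier replicas, and to the direction $p$, using $|\sigma-p|^2=Ns-2p\cdot(\sigma-p)$. For a large constant $K$ this gives $\mu^{\otimes n}(\mathcal A)\ge1-N^{-10}$. Conditioning on $\mathcal A$ therefore changes the mean exponent in (13) by $O(1)$ and raises the relative entropy by at most $O(1)$. By (3), the left side of (13) is at least
$$\tfrac\beta2\operatorname{Tr}\bar W\Sigma-\tfrac12\theta^2N-\mathrm{KL}(\mu|\pi_m)-C.$$
Finally, (6) gives $\Gamma_\theta-\Gamma\le Cq\sqrt N\log N\le\frac\varepsilon4Nq^2+C\log^2N$. Substituting in (12) proves the claim. ∎

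### C. The transverse directions

Put $\delta_N=\delta(a-\lambda)_++N^{-0.3}$ and $D=\delta^{-1}\Pi+\delta_N^{-1}vv^T$.

**Proposition 7.** *Outside a negligible event, $\sigma$ is $D$-sub-Gaussian under $G$ with defect $CN^{0.4}$, and*
$$\chi\le\chi_0+(1+o(1))\,\langle S^2\rangle^2/N+o(1).\tag{14}$$

*Proof.* We use a contact point argument, a device familiar from [24]. Let $\Psi$ be the maximum over $f$ of $\log\langle e^{f\cdot\sigma}\rangle-f^TDf/2$, and let $\mu$ be $G$ tilted by a maximizer $f$. Its mean is $m=Df$. Global maximality says exactly that $\sigma-m$ is $D$-sub-Gaussian under $\mu$ with no defect. Moreover,
$$\Psi=\mathcal F(\mu)-\log Z+\tfrac12m^TD^{-1}m.$$
Use (8), (10) and Proposition 6 with $\varepsilon=\delta/2$. They give
$$\Psi\le\tfrac12N^{-0.3}|m|^2-\frac{\delta|m|^4}{2N}+CN^{0.4}\le C'N^{0.4}.$$

For (14), write $\Pi M\Pi=M_1+M_2$, where $M_2$ collects the eigenvalues above $4/\delta$. Apply (4) and Jensen's inequality to $\Pi\sigma$ and to $S$ separately. We get
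$$\operatorname{Tr}M_2\le\frac{4\Psi}\delta+\frac2\delta\operatorname{rank}M_2\le\frac{4\Psi}\delta+\frac12\operatorname{Tr}M_2,\qquad\langle S^2\rangle\le\frac{CN^{0.4}}{\delta_N}.\tag{15}$$
Thus $\operatorname{Tr}M_2\le CN^{0.4}$ and $|\Pi Mv|^2\le CN^{0.4}\langle S^2\rangle$, and so $\|M\|_F\le CN^{0.7}$. It remains to show that $\operatorname{Tr}M_1^2\le N(\chi_0+o(1))$.

Every law on the cube satisfies, for $t>0$ and symmetric $A$ with $\|A\|<1$,
$$\big(Ee^{t\sigma^TA\sigma/2}\big)^2\le\det(1-A^2)^{-1/2}\,Ee^{t\sigma\cdot\sigma'}.\tag{16}$$
To see this, let $\zeta$ be a standard complex Gaussian vector and $F(\zeta)=e^{\zeta^TA\zeta/2}$. Bargmann's reproducing formula [25] reads $F(\sqrt t\,\sigma)=E_\zeta[F(\zeta)e^{\sqrt t\,\sigma\cdot\bar\zeta}]$. Average over $\sigma$ and apply Cauchy–Schwarz, using $E_\zeta|F|^2=\det(1-A^2)^{-1/2}$.

Choose $W'\in T$ within $\log N$ of $W$, with Gibbs measure $G'$ and correlation matrix $M'$. Then
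$$\mathrm{KL}(G|G')\le\tfrac\beta2\operatorname{Tr}(W-W')(M-M')\le N^{0.71}.$$
Apply (16) to $G'$ with $t=N^{-0.1}$ and $A=tM_1$. By (3) and Lemma 3,
$$\frac{t^2}2\operatorname{Tr}M_1^2\le2N^{0.71}+\frac{\chi_0t^2N}4+(1+o(1))\frac{t^2}4\operatorname{Tr}M_1^2 .$$
This is the required bound. ∎

## V. The law of the soft mode

### A. Decomposition of the Gibbs measure

Put
$$\psi(t)=\frac{t^2}2-\log\cosh t,\qquad H(y)=\sum_i\psi(yv_i),\qquad V(y)=\frac\beta2(\lambda-a)y^2+\frac{\beta^2y^4}{4N}.$$
The function $\psi$ is even and convex. It equals $t^4/12+O(t^6)$ and is comparable to $\min(t^2,t^4)$. In particular $y^4/N\le CH(y)$ for $y^2\le N$. Let $\pi^y$ be the product law with means $\tanh(yv_i)$.

Given $\sigma\sim G$, draw $y\in N^{-1}\mathbb Z$ with probability proportional to $e^{-(y-S)^2/2}\mathbf 1\{|y-S|\le\log N\}$. Since $L(\sigma)=L(\Pi\sigma)e^{S^2/2+V(S)}$, the joint law is
$$\mathcal G(y,\sigma)=\frac{1+o(1)}{\sqrt{2\pi}NZ}\,e^{V(S)-H(y)}\,\mathbf 1\{|S-y|\le\log N\}\,\pi^y(\sigma)L(\Pi\sigma).\tag{17}$$
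Write $\mathcal G(y)$ for its marginal. Define
$$Z_y=\sum_\sigma\mathbf 1\{|S-y|\le\log N\}\,\pi^y(\sigma)L(\Pi\sigma),$$
and let $\mu_y$ be the law proportional to the summand. Both depend only on $(v,W_\perp)$. We will show that $Z_y$ is essentially independent of $y$.

Put $u=(a-\lambda)_++N^{-1/2}$. By (9), an event whose probability given $\lambda$ is at most $e^{-cNu\log N}$ is negligible. Fix a small $\varepsilon>0$. When $\lambda\ge a-N^{-0.09}$ we may therefore assume
$$\sum_iv_i^2\,\mathbf 1\Big\{|v_i|>\frac{\log N}{\sqrt N}\Big\}\le u\log N,\qquad H'(y)\ge(1-\varepsilon)\frac{y^3}N\quad\text{for }0\le y\le N^{0.36}.\tag{18}$$

To check this, write $v=g/|g|$. The first bound follows from $E\exp(\frac14\sum_ig_i^2\mathbf 1\{|g_i|>\frac12\log N\})\le2$. For the second, keep only the coordinates with $|g_i|\le K$. For large $K$ they contribute at least $3-\varepsilon$ to $N\sum_iv_i^4$, except with probability $e^{-cN}$.

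We cannot assume that $H(y)\approx y^4/4N$, because a coordinate of $v$ of size $N^{-1/4}$ costs only $e^{-C\sqrt N}$. This is why we condition on $v$ below.

### B. Upper bound

Call $y$ *relevant* if $\mathcal G(y)\ge e^{-N^{0.4}}$. The other values contribute $o(1)$ to $\langle S^2\rangle$.

**Proposition 8.** *Outside a negligible event, if $\lambda\ge a-N^{-0.09}$, then every relevant $y$ satisfies $y^2\le N^{0.71}$ and, with $\theta=\beta(1-y^2/N)$,*
$$\log Z_y\le\Gamma_\theta(W_\perp)-\tfrac12\log\chi_0+N^{-0.01}H(y)+N^{0.4995}u+o(1).$$

*Proof.* By Proposition 7, a relevant $y$ has $y^2\le CN^{0.4}/\delta_N$. Then (18) gives
$$H(y)\le\frac{y^4\log^2N}N+y^2u\log N\le N^{0.41}.$$
Also $\mu_y\le e^{CN^{0.4}}G$. So under $\mu_y$ the vector $\Pi\sigma$ is $\delta^{-1}$-sub-Gaussian with defect $\Psi=CN^{0.4}$.

Put $s=1-y^2/N$, $z=\Pi\sigma/\sqrt s$, $n=\lceil N^{0.501}\rceil$ and $\tau=Kn/N$, with $K$ a large constant. Let $\mathcal A$ consist of the tuples with $|v\cdot\sigma^j-y|\le\log N$ for all $j$, whose Gram matrix $NQ$ satisfies
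$$d_j\ge1-\tau,\qquad|Q_{jk}|\le KN^{-0.3}\ \ (j\ne k),\qquad\|Q-1\|\le N^{-0.049}.\tag{19}$$
The bound $|Q_{jj}-1|\le N^{-0.64}$ is then automatic.

We claim that $\mu_y^{\otimes n}(\mathcal A)\ge1/2$. The first two conditions in (19) follow from (4). For the third, let $f,f'\in\mathbb R^n$ be unit vectors with disjoint supports. Two applications of the sub-Gaussian bound give, for small $t$,
$$Ee^{tNf^TQf'}\le e^{2n\Psi+CNt^2}.$$
Take $t=\sqrt{n\Psi/N}$, and a union bound over bipartitions of the replicas and over $1/4$-nets. With probability $1-o(1)$, every off-diagonal block of $Q$ has norm at most $Ct\le C'N^{-0.0495}$. The off-diagonal part of $Q$ is four times the average of these blocks. This proves the claim.

Appendix A shows that $\pi^y$ and $\mathcal A$ satisfy the hypothesis of Lemma 4 with $\Delta=N^{-0.01}(1+H(y))$, whenever $y^2\le N^{0.71}$ and $H(y)\le N^{0.41}$. For each such $y$, condition on $v$ and the spectrum. Apply Lemma 4(ii) with $B=\theta W_\perp-\theta^2$, together with (7) and Markov's inequality at level $\exp(nN^{0.4995}u)$. The total failure probability is at most $N^2\exp(-N^{1.0005}u)$, so the failure event is negligible.

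Finally, $L(\Pi\sigma)\le e^{\theta^2N/4+z^TBz/2}$, and the claim gives
$$\tfrac12Z_y^n\le E_{(\pi^y)^{\otimes n}}\Big[\mathbf 1_{\mathcal A}\prod_jL(\Pi\sigma^j)\Big].$$
The stated bound follows. ∎

### C. Lower bound

**Proposition 9.** *Outside a negligible event, if $|\lambda-a|\le N^{-1/2}\log^3N$, then $\mathsf w(W_\perp)\le N^{-0.7}$ and*
$$\log Z_y\ge\Gamma(W_\perp)-\tfrac12\log\chi_0-o(1)\quad\text{for all }y\in N^{-1}\mathbb Z\text{ with }|y|\le N^{1/4}\log N.$$

*Proof.* Work under $\mathbb P_0$. Fix $y$, and fix $v$ for which the sum in (18) is at most $N^{-1/2}\log^5N$. Regard $Z_y$ and $\Gamma(W_\perp)$ as functions of $W_0$. Appendix B shows that $\mathbb E_0Z_y=1-O(N^{-1})$ and
$$\mathbb E_0\big(Z_y-Z(W_0)\big)^2\le N^{-0.74},\qquad\mathbb E_0\|\nabla Z_y-\nabla Z(W_0)\|_F^2\le N^{0.26}.\tag{20}$$
When $\|W_0\|\le b$, the gradients of $\Gamma(W_0)$ and $\Gamma(W_\perp)$ differ by $O(1)$. So (20) and (F4) give $\|\nabla Z_y-Z_y\nabla\Gamma(W_\perp)\|_F\le N^{0.15}$, except with probability $N^{-c}$.

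Let $\hat Z_y$ be the mean of $Z_y$ given the spectrum of $W_\perp$, and let $\eta=1/\log N$. As in Lemma 3, the event $Z_y\ge\max((1-\eta)\hat Z_y,\eta/2)$ has probability at least $c\eta^2$. We evaluate $\hat Z_y$ by (7) and (6). This gives a set of probability at least $c\eta^2/2$ on which
$$\log Z_y\ge\Gamma(W_\perp)-\tfrac12\log\chi_0-o(1),\quad\|\nabla\log Z_y-\nabla\Gamma(W_\perp)\|_F\le N^{0.2},\quad\mathsf w(W_\perp)\le N^{-0.8}.$$

Since $\log Z_y$ is convex and $\Gamma$ has bounded Hessian, both conclusions hold within distance $N^{-0.22}$ of this set. By (F1) and a union bound over $y$, they fail with $\mathbb P_0$-probability at most $e^{-N^{0.55}}$. By (5) the failure event is negligible. ∎

### D. Proof of Theorem 1 and Corollary 2

*Upper bound.* Fix $r\in\mathbb R$ and $\varepsilon'>0$, and define $y_*>0$ by $y_*^2=\sqrt N(\chi_0^{1/2}\omega(r)+\varepsilon')$. We claim that, outside a negligible event,
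$$\lambda\le\lambda(r)\quad\Longrightarrow\quad\langle S^2\rangle\le(1+o(1))\,y_*^2.\tag{21}$$
There are three ranges of $\lambda$.

1. If $a-\lambda\ge N^{-0.09}$, the claim follows from (15).

2. Suppose $N^{-1/2}\log^3N\le a-\lambda\le N^{-0.09}$. Insert Proposition 8, (6) and (8) in (17). By (18), $H$ dominates the quartic part of $V$. For $|y|\ge y_*$ the remaining errors are $o(uy^2)$. Hence every relevant $y$ with $|y|\ge y_*$ has $\mathcal G(y)\le e^{-cuy^2}\le e^{-c'\log^3N}$.

3. In the remaining range put $\tilde V=V-(1-2N^{-0.01})H$. Propositions 8 and 9 and (6) give a number $K_N$, independent of $y$, such that
$$\mathcal G(y)\le(1+o(1))K_Ne^{\tilde V(y)}\ \text{ for relevant }y,\qquad\mathcal G(y)\ge(1-o(1))K_Ne^{\tilde V(y)}\ \text{ for }|y|\le N^{1/4}\log N.\tag{22}$$
For the second bound we used that $H$ is at most a power of $\log N$ there.

To finish the third case, set
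$$V_\varepsilon(y)=\frac\beta2(\lambda(r)-a)y^2-(1-\beta^2-2\varepsilon)\frac{y^4}{4N}.$$
By (18), $\tilde V-V_\varepsilon$ is nonincreasing in $|y|\le N^{0.36}$. So one multiple of $e^{V_\varepsilon}$ bounds $\mathcal G$ from above for relevant $|y|\ge y_*$ and from below for $|y|\le y_*$, up to factors $1+o(1)$.

The substitution $y=(\chi_0N)^{1/4}Y$ turns $V_0$ into $rY^2/2-Y^4/4$. For small $\varepsilon$, the mean of $y^2$ under the weight $e^{V_\varepsilon}$ is therefore at most $(1-c)y_*^2$. Hence $\sum_y(y^2-y_*^2)\mathcal G(y)\le o(1)$, which proves (21).

By (14) and (21), the event $\{\chi>x,\ \lambda\le\lambda(r)\}$ is negligible for every $r<r_x$. By (9),
$$\mathbb P(\lambda>\lambda(r))\le\exp\Big(-NI-\sqrt N\,\frac{(1-\beta^2)^{3/2}}{2\beta^2}\,r\Big).\tag{23}$$
Letting $r\uparrow r_x$ gives the upper bound.

*Lower bound.* Take $r>r_x$ and $\mathcal J=[\lambda(r),\lambda(r)+1/N]$. Let $\bar Z$ be the average of $Z_y$ over $|y|\le N^{1/4}\log N$, with weights proportional to $e^{V_0(y)}$. Let $A$ be the event that
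$$\max_i|v_i|\le\frac{\log N}{\sqrt N},\qquad\Big|N\sum_iv_i^4-3\Big|\le N^{-0.4},\qquad\Big\|\frac2\beta\nabla\log\bar Z\Big\|_F^2\ge N\Big(\chi_0-\frac1{\log N}\Big).$$
The estimates (20) pass to the average $\bar Z$. Since $Z(W_0)\ge1/4$ with probability at least $c$, (F2) and (F4) give $\mathbb P_0(A)\ge c/2$.

Suppose that $A$ holds, that $\lambda\in\mathcal J$, and that none of the negligible events occurs. Then $H(y)=y^4/4N+o(1)$ for $|y|\le N^{1/4}\log N$. By (22) and (18), these values of $y$ carry mass $1-o(1)$, and $\langle S^2\rangle/\sqrt N\to\chi_0^{1/2}\omega(r)$. By (17), $\Pi M\Pi\ge(1-o(1))\frac2\beta\nabla\log\bar Z\ge0$ as quadratic forms. Therefore
$$\chi\ge\frac{\|\Pi M\Pi\|_F^2+\langle S^2\rangle^2}N\ge\chi_0(1+\omega(r)^2)-o(1)>x.$$
The lower bound stated after (5) matches (23) up to $e^{o(\sqrt N)}$. Letting $r\downarrow r_x$ completes the expansion.

The conditional convergence of $\chi$ follows because $J_\beta$ is strictly increasing. That of $\lambda$ follows from (23) and the negligibility of $\{\chi>x,\ \lambda\le\lambda(r)\}$ for $r<r_x$. ∎

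*Proof of Corollary 2.* Put $r_0=-(x/\chi_0-1)^{-1/2}$. For $r<0$ the quartic factor lowers the second moment, so $\omega(r)<1/|r|$. Hence $r_0<r_x$. Choose $r$ with $r_0<r<\min(0,r_x)$.

If $\lambda\in[\lambda(r),\lambda(r)+1/N]$ and $W_\perp$ is typical, then $\chi^{\rm TAP}=\chi_0(1+r^{-2})+o(1)>x$. Removing the trace shifts the eigenvalues by $O(1/N)$ and does not change this. Now compare the lower bound stated after (5) with Theorem 1. ∎

## VI. Conclusions

For Gaussian couplings, zero field and every fixed $\beta<1$, a susceptibility above its typical value is produced by one eigenvalue within $O(N^{-1/2})$ of the pole of [1]. The location of the pole fixes the leading cost. The singularity itself is rounded by the quartic term of the TAP functional, which replaces $r^{-2}$ by $\omega(r)^2$.

The two expressions agree as $x\downarrow\chi_0$, where $J_\beta(x)\sim-(1-\beta^2)/(2\beta^2\sqrt{x-\chi_0})$. For large $x$ the eigenvalue must pass the pole, and $J_\beta(x)\sim(1-\beta^2)^2\sqrt x/(2\beta^2)$. We have not treated the lower tail, non-Gaussian couplings, or the regime in which $\beta\to1$ with $N$.

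## Appendix A: The entropy inequality

We keep the notation of Proposition 8. Fix any unit vector $v$, and $y$ with $y^2\le N^{0.71}$ and $H=H(y)\le N^{0.41}$. Let $\nu$ be a law on $\mathcal A$, with expectation $E$. By convexity, $Q=Q(\nu)$ satisfies (19). We prove
$$\mathcal K:=\mathrm{KL}\big(\nu\,|\,(\pi^y)^{\otimes n}\big)\ge N\mathcal I(Q)-nN^{-0.01}(1+H).\tag{A1}$$

**Step 1: linear predictors.** Let $m^j=E[\sigma^j\mid\sigma^1,\dots,\sigma^{j-1}]$. Let $\ell^j$ be the best mean square approximation of $\Pi\sigma^j$ by a combination of $\Pi\sigma^1,\dots,\Pi\sigma^{j-1}$ with deterministic scalar coefficients. Put
$$\alpha_j=E|\ell^j|^2/N=s(Q_{jj}-d_j)\le2\tau.$$
Expanding $\log d_j$, and using $y^4/N\le CH$, gives
$$N\mathcal I(Q)\le\sum_j\Big(\frac{N\alpha_j}2+\frac{y^2\alpha_j}2+\frac{N\alpha_j^2}4\Big)+nN^{-0.1}(1+H).\tag{A2}$$

We have $\log(\pi^y/\pi_0)=yS-y^2/2+H$. The chain rule and the second relation in (3) give
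$$\mathcal K\ge\sum_j\frac{N\alpha_j}2+\frac{\mathcal R}2-nH,\qquad\mathcal R=\sum_jE|\Pi m^j-\ell^j|^2.$$
So (A1) holds unless
$$\mathcal R\le Cn(H+N^{0.002}),\tag{A3}$$
which we now assume.

Apply the chain rule again, with the test function $(yv+\ell^j)\cdot\sigma^j$ in the first relation of (3). Since $\ell^j\perp v$,
$$\mathcal K\ge\sum_j\Big(\frac{N\alpha_j}2+E\sum_i\psi(yv_i+\ell_i^j)-H\Big).\tag{A4}$$

**Step 2: replacement by a martingale.** The innovations $\Pi\sigma^k-\ell^k$ are orthogonal in mean square. Write $\ell^j=\sum_{k<j}c_{jk}(\Pi\sigma^k-\ell^k)$. Then $sd_kc_{jk}=sQ_{jk}-E\,\ell^j\cdot\ell^k/N$ and $\sum_kc_{jk}^2sd_k=\alpha_j$. Hence
$$|c_{jk}|\le CN^{-0.3},\qquad\alpha_j\le\sum_kc_{jk}^2\le C\tau.$$

We also need the operator norm of the matrix $\mathbf c=(c_{jk})$. The Cholesky factor of $Q$ is $1+F=(1+\mathbf c)\operatorname{diag}(d_j)^{1/2}$, and $F+F^T=Q-1-FF^T$. Triangular truncation increases operator norms by at most a factor $C\log n$ [26]. So
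$$\|F\|\le C\log n\,(\|Q-1\|+\|F\|^2).$$
Continuity along the segment from $1$ to $Q$ gives $\|F\|\le2C\log n\,\|Q-1\|$. Therefore $\|\mathbf c\|\le N^{-0.04}$.

Put $X^j=\sum_{k<j}c_{jk}(\sigma^k-m^k)$. Each coordinate is the endpoint of a martingale. By Azuma's inequality, its partial sums have $L^6$ norm at most $C\sqrt\tau$. Since $|v\cdot(m^k-\sigma^k)|\le2\log N$,
$$\sum_jE|\ell^j-X^j|^2\le\|\mathbf c\|^2(\mathcal R+4n\log^2N).$$
The function $\psi$ is convex and $\psi'(t+X)^2\le C(\psi(t)+X^6)$. By Cauchy–Schwarz and (A3), replacing $\ell^j$ by $X^j$ in (A4) costs at most $CnN^{-0.04}(H+N^{0.002})$.

**Step 3: Gaussian moments.** Fix $i,j$ and write $X=X_i^j$. Its $k$th increment is at most $2|c_{jk}|$ in modulus and has conditional variance $c_{jk}^2(1-(m_i^k)^2)$. Expand $X^p$ one increment at a time, for $p=2,3,4$. Bound the terms containing $(m_i^k)^2$ by Cauchy–Schwarz. This shows that $EX^p$ differs from the $p$th moment of $\mathcal N(0,\sum_kc_{jk}^2)$ by at most $C\tau^{p/2}\epsilon_i$, where
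$$\epsilon_i=\frac1\tau\sum_kc_{jk}^2\big(E(m_i^k)^2\big)^{1/2}+\frac{\max_k|c_{jk}|}{\sqrt\tau}.$$
We have $E|m^k|^2\le(|y|+\log N)^2+2N\tau+\mathcal R\le N^{0.92}$. Hence the average of $\epsilon_i$ over $i$ is at most $CN^{-0.04}$.

Put $\zeta^2=N^{0.02}\tau$ and $t=yv_i$. If $|t|\le\zeta$, the expansion of $\psi$ gives
$$E\psi(t+X)-\psi(t)\ge\frac{t^2\alpha_j}2+\frac{\alpha_j^2}4-C(\zeta^2\tau\epsilon_i+\zeta^6).$$
If $|t|>\zeta$, the left side is nonnegative by Jensen's inequality, while $t^2\alpha_j/2+\alpha_j^2/4\le CN^{-0.02}\psi(t)$. Summing over $i$, and using $N\tau^2\le CN^{0.002}$, we get
$$E\sum_i\psi(yv_i+X_i^j)-H\ge\frac{y^2\alpha_j}2+\frac{N\alpha_j^2}4-CN^{-0.018}(1+H).$$
Together with (A2), (A4) and Step 2, this proves (A1). ∎

## Appendix B: Two replicas

We prove (20). The symbol $\tilde O$ hides powers of $\log N$. Put $p_i=\tanh(yv_i)$ and $e=yv-p$. The assumptions on $v$ and $y$ in Proposition 9 give
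$$|e|=\tilde O(1),\qquad v\cdot e=\tilde O(N^{-1/4}),\qquad\max_i|v_i|=\tilde O(N^{-1/4}),\qquad\sum_i|v_i|^3=\tilde O(N^{-1/2}).$$
Under $\pi^y$ the variable $S$ has mean $y+o(1)$. So the indicator in $Z_y$ fails with probability at most $e^{-c\log^2N}$. This gives the stated value of $\mathbb E_0Z_y$.

Let $\sigma\sim\pi^y$ and $\sigma'\sim\pi^{y'}$ be independent, with $y'\in\{0,y\}$. Put $w=\Pi\sigma'$ and $\xi=\sigma\cdot w/\sqrt N$. Given $\sigma'$, the mean of $\xi$ is $-e\cdot w/\sqrt N$. The variable $e\cdot w$ has mean and sub-Gaussian constant $\tilde O(1)$. Hoeffding's lemma therefore gives
$$\log Ee^{t\xi}\le(1+o(1))\,t^2/2+o(1)|t|\quad\text{for all }t.$$
Since $\beta<1$, events of probability $e^{-c\log^2N}$ can be ignored in $Ee^{\beta^2\xi^2/2}$ and $E\xi^2e^{\beta^2\xi^2/2}$, with an error smaller than any power of $N$.

Outside such an event for $\sigma'$, we have $|v\cdot\sigma'-y'|\le\log N$, $\max_i|w_i|=\tilde O(1)$ and $e\cdot w=\tilde O(1)$. The conditional variance of $\xi$ is then
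$$\frac1N\sum_i(1-p_i^2)w_i^2=1-\frac{y^2+y'^2}N+\tilde O(N^{-3/4}).$$
Expand the conditional log-moment generating function for $|t|\le\log N$. The terms of orders one and three are odd in $t$ and are $\tilde O(N^{-1/2})$. The remainder after order three is $\tilde O(N^{-1})$. So
$$E[\cosh t\xi\mid\sigma']=\exp\Big(\frac{t^2}2\Big(1-\frac{y^2+y'^2}N\Big)\Big)\big(1+\tilde O(N^{-3/4})\big).$$
The same holds, with $y=y'=0$, for $\xi=\sigma\cdot\sigma'/\sqrt N$ and two uniform configurations.

For a standard Gaussian $g$,
$$e^{\beta^2\xi^2/2}=E_g\cosh(\beta g\xi),\qquad\beta^2\xi^2e^{\beta^2\xi^2/2}=E_g(g^2-1)\cosh(\beta g\xi).$$
The range $|g|>\log N$ can again be ignored. Thus each of $Ee^{\beta^2\xi^2/2}$ and $E\xi^2e^{\beta^2\xi^2/2}$ equals $F((y^2+y'^2)/N)+\tilde O(N^{-3/4})$, for a fixed smooth function $F$.

Expand the squares in (20) using (1) and $\nabla L(z)=\frac\beta2zz^TL(z)$. With $q=y^2/N$, the first quantity has the form
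$$F(2q)-2F(q)+F(0)+\tilde O(N^{-3/4})=\tilde O(N^{-3/4}).$$
The second is $\beta^2N/4$ times an expression of the same form. This proves (20). ∎
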